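# Convergence of the CVaR Remedy for Value-at-Risk Constrained Programs: A Short Proof via Violation Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Hu, and Zhang (2014) improve the conditional value-at-risk (CVaR) approximation of a value-at-risk (VaR) constrained program by solving a sequence of CVaR-like convex programs. Their main theorem states that the iterates are strictly feasible and monotone, and that either a global optimum is reached in finitely many steps or the chance constraint binds at every cluster point. We give a short proof under the same hypotheses: a convex objective and loss on a compact convex set, a feasible CVaR approximation, and a loss that has no mass at zero, is almost surely smooth, and has integrable bounds. The proof uses only dominated convergence and elementary convexity. Its key step shows that the violation events of two consecutive iterates have a union of probability below the risk level. A two-dimensional example shows that these hypotheses do not make the cluster points stationary.

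*Keywords:* value-at-risk; conditional value-at-risk; CVaR-like approximation; sequential convex approximation

## 1. Introduction

Limits on value-at-risk (VaR) are a common way to control financial risk. For $\alpha\in(0,1)$ and a random loss $\eta$, let

$$\mathrm{VaR}_{1-\alpha}(\eta)=\inf\{v:\Pr\{\eta\le v\}\ge 1-\alpha\},\qquad \mathrm{VaR}^+_{1-\alpha}(\eta)=\inf\{v:\Pr\{\eta\le v\}> 1-\alpha\}.$$

The model of interest is

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad \mathrm{VaR}_{1-\alpha}(c(x,\xi))\le 0. \tag{1}$$

Here $X\subset\mathbb R^d$ is compact and convex, $h:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable, and $\xi$ is a random vector with support $\Xi$. The loss $c(\cdot,\xi):\mathbb R^d\to\mathbb R$ is convex for each $\xi\in\Xi$.

Problem (1) need not be convex, so VaR is often replaced by its convex upper bound, the conditional value-at-risk (CVaR); see Rockafellar and Uryasev (2000, 2002) and Nemirovski and Shapiro (2006). Building on the difference-of-convex (DC) formulation of Hong et al. (2011), Hong et al. (2014) identified the term that this replacement loses. Their Algorithm CVaR-SCA restores the term by successive linearization, and their main result, Theorem 2, describes its convergence.

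Later improvements of the CVaR approximation include bisection on the objective value (Jiang and Xie 2022) and scenario-wise scaling for finite distributions (Jiang and Chen 2026). DC methods have also been developed for sample average problems (Li et al. 2026) and for Wasserstein-robust problems (Wang et al. 2026). These works analyze other algorithms, and we know of no second proof of the theorem of Hong et al. (2014).

In the published article, that theorem ends a chain of results. The chain comprises a four-way characterization of a binding chance constraint (Proposition 2), an equivalence between linearized DC and CVaR-like constraints (Theorem 1), and a strict feasibility result (Proposition 3). The difficulty is feasibility. The usual argument for DC programs is that a tangent lies below its convex function. Here that argument yields an inequality that holds at every point, feasible or not, as their Remark 2 explains.

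We use a sharper bound: the tangent lies below the expected loss *on the event where the previous iterate is violated*. Under Assumptions 1–3 of §2, and with a feasible CVaR approximation, the contributions are as follows. (1) We prove the main theorem in full from two short lemmas, without the DC formulation or the equivalence theorem. (2) We recover the equivalence theorem as a consequence. (3) We show that the algorithm can converge to a nonstationary point, which answers the first question in Remark 3 of Hong et al. (2014).

The original proofs are in an online supplement that we were unable to consult. Our claim of simplification therefore refers to the route laid out in the article, not to a line-by-line comparison, and individual steps may coincide with steps in the supplement.

Section 2 sets up the CVaR approximation. Section 3 states the key lemma and the theorems, §4 gives the example, and §5 concludes. The lemmas and theorems are proved in the appendix, where A.1–A.3 form the entire proof of the main theorem.

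## 2. CVaR Approximation and Its Lost Term

We abbreviate

$$c_x=c(x,\xi),\qquad A_x=\{c_x>0\},\qquad p(x)=\Pr(A_x),$$

and call $A_x$ the *violation event* of $x$. The constraint in (1) is equivalent to the chance constraint $p(x)\le\alpha$. The following assumptions are those of Hong et al. (2014).

**Assumption 1.** $\Pr\{c_x=0\}=0$ at each $x\in X$.

**Assumption 2.** At each $x\in X$, the function $c(\cdot,\xi)$ is almost surely continuously differentiable.

**Assumption 3.** There are integrable $M(\xi)$ and $K(\xi)$ with $|c_x|\le M(\xi)$ and $|c_x-c_y|\le K(\xi)\|x-y\|$ for all $x,y\in X$ and $\xi\in\Xi$.

With $[z]^+=\max\{z,0\}$, define

$$\varphi_x(t)=\mathrm E[c_x+t]^+-\alpha t,\qquad F(x)=\inf_{t\in\mathbb R}\varphi_x(t),\qquad g(x)=\varphi_x(0)=\mathrm E[c_x]^+ .$$

Following Rockafellar and Uryasev (2002), we define $\mathrm{CVaR}_{1-\alpha}(c_x)=F(x)/\alpha$. The CVaR approximation of (1) is

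$$\underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad F(x)\le 0. \tag{2}$$

The term lost in (2) is $g$. Its tangent at $y\in X$ is

$$L(x,y)=g(y)+\nabla g(y)^T(x-y),\qquad x\in X.$$

The last summand is the derivative of $g$ at $y$ along the segment to $x$. We read it in this way throughout, so only values of $g$ on $X$ matter. The next lemma collects all the calculus we need.

**Lemma 1.** *Let Assumptions 1–3 hold, let $\kappa=\mathrm E[K(\xi)]$, and let $x,y\in X$.*

*(a) $F$ and $g$ are finite and continuous on $X$.*

*(b) $\varphi_x'(0)=p(x)-\alpha$. In particular, $F(x)<g(x)$ whenever $p(x)\ne\alpha$.*

*(c) $L(\cdot,y)$ is well defined and affine on $X$, and*

$$g(y)-\kappa\|x-y\|\ \le\ L(x,y)\ \le\ \mathrm E[c_x1_{A_y}]. \tag{3}$$

Part (b) and the gradient formula behind part (c) appear in Hong et al. (2014, Proposition 2 and §3.1), who take the formula from Shapiro et al. (2009). We reprove both. The bound that drives our argument is the right side of (3), which we use in place of the weaker $L(x,y)\le g(x)$.

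## 3. Convergence of the Remedy

### 3.1. CVaR-like Approximation

The CVaR-like constraint at $y$ is $\mathrm{CVaR}_{1-\alpha}(c_x)-\alpha^{-1}L(x,y)\le0$, that is, $F(x)\le L(x,y)$. By (3), it implies $F(x)\le \mathrm E[c_x1_{A_y}]$. The following lemma turns this into a bound on the violation probability.

**Lemma 2.** *Let $c_x$ be integrable and let $A$ be an event with $\Pr(A)<\alpha$. If $F(x)\le \mathrm E[c_x1_A]$, then $\Pr(A\cup A_x)<\alpha$.*

The reason is that $F(x)$ is at least the loss accumulated on any portion of the sample space of probability $\alpha$. If $A\cup A_x$ had probability $\alpha$ or more, we could enlarge $A$ to such a portion using only positive losses, and this would give $F(x)>\mathrm E[c_x1_A]$. The lower bound on $F$ is the elementary half of the dual representation of CVaR, and the fractional weight in the proof is the device of the Neyman–Pearson lemma (see Föllmer and Schied 2004, Chapter 4).

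Lemma 2 treats the CVaR approximation ($A=\emptyset$) and the CVaR-like approximation ($A=A_y$) at once. It also gives the equivalence theorem, which we include for completeness and do not use later.

**Theorem 1** (Hong et al. 2014, Theorem 1). *Let Assumptions 1–3 hold, and let $x,y\in X$ with $p(y)<\alpha$. Then*

$$\inf_{t>0}\frac1t\left\{\mathrm E[c_x+t]^+-L(x,y)\right\}\le\alpha\quad\Longleftrightarrow\quad F(x)\le L(x,y).$$

### 3.2. Remedy Procedure

In our notation, the procedure of Hong et al. (2014) is the following.

**Algorithm (CVaR-SCA).** Let $x_0$ be an optimal solution of (2). For $k=0,1,\dots$, let $x_{k+1}$ be an optimal solution of

$$(C_k)\qquad \underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad F(x)\le L(x,x_k).$$

The algorithm presupposes that (2) is feasible. Its published statement has no explicit stopping test. In line with the discussion that follows the original theorem, we say that it *terminates* if $h(x_{k+1})=h(x_k)$ for some $k$.

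**Theorem 2** (Hong et al. 2014, Theorem 2). *Let Assumptions 1–3 hold and let problem (2) be feasible. Then (2) and every $(C_k)$ have optimal solutions, and any choice of these solutions has the following properties.*

1. *For every $k\ge0$, $p(x_k)<\alpha$. Indeed, $\Pr(A_{x_k}\cup A_{x_{k+1}})<\alpha$.*
2. *The values $h(x_k)$ are nonincreasing and converge. If $h(x_{k+1})=h(x_k)$, then $x_k$ is globally optimal for problem (1).*
3. *Either the algorithm terminates, or every cluster point $\bar x$ of $\{x_k\}$ satisfies $p(\bar x)=\alpha$ and*
$$\mathrm{VaR}_{1-\alpha}(c_{\bar x})\le0\le\mathrm{VaR}^+_{1-\alpha}(c_{\bar x}).$$

The bound on the union in property 1 is an addition to the original statement. Property 1 comes from Lemma 2. Property 2 holds because $x_k$ satisfies the constraint of $(C_k)$ strictly, an inequality that is also part of the original Proposition 3. The monotonicity argument is the standard one for inner approximation methods (Marks and Wright 1978).

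For property 3, we test the cluster point itself in the subproblems. If the objective decreases strictly forever, then $\bar x$ is better than every iterate, so it is infeasible for every $(C_k)$. In the limit this gives $F(\bar x)\ge g(\bar x)$, and Lemma 1(b) finishes the proof. We need no continuity of $p$ or $\nabla g$, no description of the minimizers of $\varphi_x$, and no stability theory for the subproblems.

## 4. Illustration: A Nonstationary Limit

By property 1, the newly violated scenarios $A_{x_{k+1}}\setminus A_{x_k}$ have probability less than the slack $\alpha-p(x_k)$. This suggests that the algorithm may stall when the slack shrinks quickly. The following example confirms it.

Fix $\alpha\in(0,1/2]$. Let $\xi=(\sigma,U)$, where $\sigma$ is uniform on $\{-1,1\}$ and $U$ is independent of $\sigma$ and uniform on $[0,1]$. For $x=(u,v)$, take

$$c_x=u+\sigma v-U,\qquad h(x)=-u-\frac v3,\qquad X=\{x:|u-\alpha|+|v|\le\alpha\}.$$

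Assumptions 1–3 hold. On $X$ we have $u\pm v\in[0,1]$, so $p(x)=u$. Thus (1) is a linear program, and its unique solution is $(\alpha,\alpha)$.

Whenever $u+t\pm v\in[0,1]$, integration gives

$$\varphi_x(t)=\tfrac12\{(u+t)^2+v^2\}-\alpha t,\qquad \varphi_x'(t)=u+t-\alpha .$$

For $x\in X$, these formulas apply at $t=0$ and at $t=\alpha-u$, and the latter point minimizes the convex function $\varphi_x$. Hence

$$g(x)=\tfrac12(u^2+v^2),\qquad F(x)=\alpha u+\tfrac12(v^2-\alpha^2).$$

For $y=(a,b)\in X$ with slack $s=\alpha-a>0$, the constraint $F(x)\le L(x,y)$ becomes

$$u\le a+\frac s2-\frac{(v-b)^2}{2s}.$$

The unique minimizer of $h$ over this region of the plane is $(a+4s/9,\ b+s/3)$, whose slack is $5s/9$. Problem (2) is the case $y=(0,0)$, because $L(\cdot,y)\equiv0$ there. Starting from that point, the successive minimizers are

$$x_k=\left(1-(5/9)^{k+1}\right)\left(\alpha,\ 3\alpha/4\right),\qquad k\ge0.$$

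They all lie in $X$, so they are the iterates of the algorithm.

The limit $\bar x=(\alpha,3\alpha/4)$ satisfies $p(\bar x)=\alpha$, as Theorem 2 requires. However, $\bar x$ is interior to $X$, and $\nabla h=(-1,-1/3)$ is not parallel to $\nabla p=(1,0)$. So $\bar x$ is not stationary; moving in the direction $(0,1)$ preserves feasibility and lowers $h$.

## 5. Conclusion

Under its original hypotheses, the convergence theorem for Algorithm CVaR-SCA follows from one inequality on violation events and routine calculus. The example shows that the theorem's conclusion cannot be strengthened to stationarity under those hypotheses, even when problem (1) is a linear program. We have not addressed which additional conditions would ensure stationarity.

## Appendix. Proofs

### A.1. Proof of Lemma 1

(a) Since $[z]^+\ge\alpha z$, we have $\alpha\,\mathrm E[c_x]\le F(x)\le g(x)<\infty$. Assumption 3 gives $|\varphi_x(t)-\varphi_y(t)|\le\kappa\|x-y\|$ for all $t$. Hence $F$ and $g$ are $\kappa$-Lipschitz on $X$.

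(b) The quotients $([c_x+t]^+-[c_x]^+)/t$ are bounded by 1. By Assumption 1, they tend almost surely to $1_{A_x}$ as $t\to0$. Dominated convergence gives $\varphi_x'(0)=p(x)-\alpha$. If this is nonzero, then $0$ does not minimize $\varphi_x$, so $F(x)<g(x)$.

(c) For $0<\lambda\le1$, the quotients $([c_{y+\lambda(x-y)}]^+-[c_y]^+)/\lambda$ are bounded in absolute value by $K(\xi)\|x-y\|$. By Assumptions 1 and 2, they tend almost surely to $1_{A_y}\nabla_xc(y,\xi)^T(x-y)$ as $\lambda\downarrow0$. Dominated convergence gives the left side of (3) and

$$L(x,y)=\mathrm E\left[1_{A_y}\left\{c_y+\nabla_xc(y,\xi)^T(x-y)\right\}\right].$$

The expression in braces is affine in $x$, and by convexity it is at most $c_x$. ∎

### A.2. Proof of Lemma 2

Suppose that $\Pr(A\cup A_x)\ge\alpha$, and let $B=A_x\setminus A$. Then $\Pr(B)\ge\alpha-\Pr(A)>0$, so there is $\theta\in(0,1]$ such that $w=1_A+\theta1_B$ has mean $\alpha$. Since $0\le w\le1$, for every $t$ we have

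$$\varphi_x(t)\ \ge\ \mathrm E[w(c_x+t)]-\alpha t\ =\ \mathrm E[c_x1_A]+\theta\,\mathrm E[c_x1_B].$$

The last term does not depend on $t$, and it is positive because $c_x>0$ on $B$. Hence $F(x)>\mathrm E[c_x1_A]$, a contradiction. ∎

### A.3. Proof of Theorem 2

*Property 1.* The feasible sets of (2) and $(C_k)$ are compact by Lemma 1, so these problems have optimal solutions whenever they are feasible. Lemma 2 with $A=\emptyset$ gives $p(x_0)<\alpha$. If $p(x_k)<\alpha$, then Lemma 1(b) gives

$$F(x_k)<g(x_k)=L(x_k,x_k). \tag{4}$$

Thus $(C_k)$ is feasible and $x_{k+1}$ exists. By (3), $F(x_{k+1})\le\mathrm E[c_{x_{k+1}}1_{A_{x_k}}]$. Lemma 2 then gives $p(x_{k+1})\le\Pr(A_{x_k}\cup A_{x_{k+1}})<\alpha$, which completes the induction.

*Property 2.* By (4) and continuity, $x_k$ and all points of $X$ near it are feasible for $(C_k)$. So $h(x_{k+1})\le h(x_k)$, and the values converge because $h$ is bounded on $X$. If equality holds, then $x_k$ is a local minimizer of $h$ on $X$, and hence a global one by convexity. Since $p(x_k)<\alpha$, it solves (1).

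*Property 3.* Suppose that the algorithm does not terminate, and let $\bar x\in X$ be a cluster point. Then $h(x_k)$ decreases strictly to $h(\bar x)$, so $h(\bar x)<h(x_{k+1})$ for every $k$. Therefore $\bar x$ is infeasible for every $(C_k)$, and (3) gives

$$F(\bar x)>L(\bar x,x_k)\ge g(x_k)-\kappa\|\bar x-x_k\|.$$

Letting $x_k\to\bar x$ along a subsequence yields $F(\bar x)\ge g(\bar x)$. By Lemma 1(b), $p(\bar x)=\alpha$. Equivalently, $\Pr\{c_{\bar x}\le0\}=1-\alpha$, and the definitions of VaR and $\mathrm{VaR}^+$ give $\mathrm{VaR}_{1-\alpha}(c_{\bar x})\le0\le\mathrm{VaR}^+_{1-\alpha}(c_{\bar x})$. ∎

### A.4. Proof of Theorem 1

Let $\psi(t)=\varphi_x(t)-L(x,y)$. The two conditions read $\inf_{t>0}\psi(t)/t\le0$ and $\inf_t\psi(t)\le0$. The function $\psi$ is finite and convex. It attains its minimum at some $t^*$, because

$$\varphi_x(t)\ge\max\{-\alpha t,\ \mathrm E[c_x]+(1-\alpha)t\}.$$

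If $\psi(t^*)\le0$, then (3) and Lemma 2 give $p(x)<\alpha$. By Lemma 1(b), $\psi'(0)<0$. Hence $t^*>0$ and $\psi(t^*)/t^*\le0$.

If $\psi(t^*)>0$, then $\psi(t)/t$ is positive and continuous on $(0,\infty)$. It tends to $\infty$ as $t\downarrow0$, and its lower limit as $t\to\infty$ is at least $1-\alpha$. Its infimum is therefore positive. ∎
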